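\documentclass[aip,cha,amsmath,amssymb,reprint]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Amplitude--fraction equivalence and its breakdown by echoes in heterogeneous populations of integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Forcing a fraction $p$ of a neural population with amplitude $A$ has been found to act almost like forcing all of it with amplitude $pA$, and this equivalence has been proposed as a generic consequence of heterogeneity. We determine for which noiseless, one-dimensional integrate-and-fire neurons it holds uniformly in time and in the stimulus, for infinite populations started in their stationary state. For quadratic neurons with a smooth, sufficiently decaying density of excitabilities, the two synaptic outputs differ by $O(p(1-p)A^2)$ at all times, under any bounded stimulus and background. In recurrent networks of such neurons, chaotic or not, the two forcings are equivalent up to a residual input of that size. Tonically firing active rotators obey the same bound, and there are no other cases. For every other model, including the leaky neuron, and every compactly supported density of uncoupled, tonically firing neurons, the worst-case discrepancy up to a long time $T$ is at least $c\,p(1-p)\min\{1,A^2T\}$, which does not vanish with $A$. For smooth densities the law $A^2T$ is sharp up to logarithms, and a fixed periodic pulse train already violates the equivalence at first order in $A$. The mechanism is an echo that builds up from arbitrarily weak input. It also prevents any firing-rate model with an asymptotically stable equilibrium from describing these populations uniformly in time.
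\end{abstract}

\maketitle

\begin{quotation}
A stimulus rarely reaches every neuron of a population. Recent work suggests that, for weak stimuli, only the product of the strength and the fraction of neurons reached should matter, because differences between neurons wash out the past. We show that this is a special property of the neuron models for which exact firing-rate equations are known. Any other noiseless integrate-and-fire population stores a record of its input in the phases of its neurons. A suitably timed stimulus, however weak, can read this record out as a macroscopic burst of activity, and the outcome then depends on strength and fraction separately.
\end{quotation}

\section{\label{sec:intro}Introduction}

Firing-rate models describe a neural population as a stable filter of its input, in which a small change of the drive causes a small change of the activity. This picture was first postulated \cite{wilson1972}, and was later derived from spiking dynamics by means of the Ott--Antonsen ansatz \cite{ott2008,ott2009}, for theta neurons \cite{luke2013} and for the equivalent quadratic integrate-and-fire (QIF) neurons \cite{montbrio2015}. The reduction rests on the M\"obius structure of the single-neuron flow \cite{marvel2009} and on a Lorentzian distribution of excitabilities. It has been extended to general initial states \cite{pietras2023} and to rational distributions and Lorentzian mixtures \cite{pyragas2022,gast2026}. Since the theta neuron is the canonical model of Type~I excitability \cite{ermentrout1986}, conclusions drawn from it are often expected to carry over to other neurons.

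One such conclusion concerns partial forcing, which is the usual situation in optogenetic experiments \cite{cardin2009} and was brought into the exact theory by Uribarri and Mindlin \cite{uribarri2019}. Contreras-Aso, Mar\'in-Rodr\'iguez and Mindlin \cite{contreras2026} studied an excitatory--inhibitory QIF network with Lorentzian heterogeneity. They found that driving a fraction $p$ of the inhibitory neurons with amplitude $A$ reproduces the locking, torus breakdown and chaos obtained by driving all of them with amplitude $pA$. Their reduced equations show a correction of order $p(1-p)A^2$, provided that forced and unforced neurons stay within $O(A)$ of each other at the macroscopic level. They attributed this closeness to heterogeneity, and proposed that the equivalence is generic among heterogeneous populations.

Earlier work points in both directions. Wormell and Gottwald \cite{wormell2019} showed that a smooth distribution of parameters can give an ensemble a linear response that its members lack, and cautioned that this need not happen in every system. On the other hand, ensembles with distributed frequencies produce echoes \cite{hahn1950}. Ott, Platig, Antonsen and Girvan \cite{ott2008echo} computed the echo of two pulses in the Kuramoto model and found that it requires higher harmonics in the response to a pulse. Such echoes have been observed in chemical oscillators \cite{chen2016}. A two-pulse echo is of second order in the amplitude, however, so it is compatible with the proposed equivalence. What has to be decided is whether the second-order correction stays bounded as time goes on.

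In this work we decide this for noiseless integrate-and-fire neurons with one state variable. Consider an infinite population of uncoupled, tonically firing neurons with a smooth, compactly supported density of excitabilities, initially stationary. Let $\mathcal D_p(A,\infty)$ be the largest difference between the outputs under the two forcings, over all times and all normalized waveforms. We prove that, for small $A$,
\begin{equation}\label{eq:dichotomy}
\begin{cases}
\mathcal D_p(A,\infty)\le C\,p(1-p)A^2 & \text{for QIF and rotators},\\
\mathcal D_p(A,\infty)\ge c\,p(1-p) & \text{for all other models}.
\end{cases}
\end{equation}
For QIF neurons the upper bound also covers excitable neurons, Gaussian and Lorentzian densities, and arbitrary bounded backgrounds, which gives a statement for recurrent networks in any dynamical regime. It needs no finite-dimensional reduction. For the other models we find the time scale of the failure up to logarithms. We also show that failure occurs for a fixed periodic pulse train, and for sinusoidal forcing on a suitably chosen weak background.

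Section~\ref{sec:prelim} introduces the models and the quantity to be estimated. Section~\ref{sec:qif} proves the equivalence for QIF populations, and Section~\ref{sec:break} proves its breakdown for the remaining models. Section~\ref{sec:disc} discusses the scope of the results. Four self-contained calculations are placed in the appendices.

\section{\label{sec:prelim}Preliminaries and model}

\subsection{Microscopic model}

A neuron with excitability $\eta$ and input $I(t)$ obeys
\begin{equation}\label{eq:model}
\dot x=f(x)+Z(x)\,[\eta+I(t)],\qquad x\in[0,1].
\end{equation}
On reaching $x=1$ it spikes and is reset to $x=0$. We assume that $f,Z\in C^\infty[0,1]$, that $Z>0$ on $(0,1)$, and that $f>0$ at any endpoint where $Z$ vanishes. In the voltage $V=\int dx/Z$ the equation reads
\begin{equation}\label{eq:IF}
\dot V=F(V)+\eta+I(t),\qquad F=f/Z.
\end{equation}
The reset or the threshold lies at infinite voltage exactly when $Z$ vanishes there. The class contains every smooth integrate-and-fire model with finite reset and threshold, such as the leaky and exponential ones, and the theta neuron with its smooth perturbations.

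We call two families \emph{exceptional}.
\begin{itemize}
\item \emph{QIF neurons}: $F$ is quadratic and $V$ ranges over $\mathbb R$. After rescaling, $\dot V=V^2+\eta+I$.
\item \emph{Active rotators}: $F$ is a constant plus a sinusoid, and $V$ ranges over a whole number of its periods. After rescaling, $\dot\theta=\eta+I-b\sin\theta$ with $b\geq0$. The case $b=0$ is the perfect integrator.
\end{itemize}

For $\eta>\eta_c=\sup(-F)$ the neuron fires periodically, with period $P=\int_0^1dx/(f+\eta Z)$ and frequency $\omega=2\pi/P$. The function $\omega(\eta)$ is real analytic and $\omega'>0$. It maps $(\eta_c,\infty)$ onto $(0,\infty)$, because the smooth function $f+\eta_cZ$ has a zero. In the phase $\phi=\omega\int_0^xdx/(f+\eta Z)$, Eq.~\eqref{eq:model} becomes, exactly,
\begin{equation}\label{eq:phase}
\dot\phi=\omega+z(\phi)I(t),\qquad z=\frac{\omega Z}{f+\eta Z},
\end{equation}
with spikes at $\phi\in2\pi\mathbb Z$. The phase response curve $z$ is smooth on $[0,2\pi]$, but its periodic extension may jump. We write $\langle\cdot\rangle$ for the average over an angle and $z_m=\langle ze^{-im\phi}\rangle$. Written as integrals over $x$, the $z_m$ are seen to be real analytic in $\eta$. The following fact is proved in Appendix~\ref{app:class}.

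\begin{lemma}\label{lem:class}
If the model is not exceptional, then $z_m\not\equiv0$ as a function of $\eta$ for at least two indices $m\ge1$.
\end{lemma}

\subsection{Macroscopic variables}

We work in the thermodynamic limit, with a probability density $g(\eta)$ of excitabilities. All inputs vanish for $t<0$, when the population is stationary: phases are uniform for $\eta>\eta_c$, and QIF neurons with $\eta<0$ are at rest. The population is \emph{tonic} if $g$ has compact support in $(\eta_c,\infty)$. For tonic populations we only consider inputs that keep $\eta+I>\eta_c$ on this support.

The output is the firing rate $r$ passed through the double synaptic filter used in Ref.~\onlinecite{contreras2026},
\begin{equation}
s[I]=\kappa*r,\qquad \kappa(t)=\tau^{-2}te^{-t/\tau}\quad(t\ge0).
\end{equation}
Thus $r=(1+\tau\partial_t)^2s$, $\|\kappa\|_1=1$ and $\|\dot\kappa\|_1\le1/\tau$.

Suppose that all neurons receive a background $I$, and that a fraction $p$ of them, chosen independently of their excitability and state, also receives $Au(t)$. The difference from uniform forcing with amplitude $pA$ is the \emph{defect}
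\begin{equation}\label{eq:defect}
D=p\,s[I+Au]+(1-p)\,s[I]-s[I+pAu].
\end{equation}
A waveform $u\in C^1(\mathbb R)$ is \emph{admissible} if it vanishes for $t\le0$ and $|u|,|\dot u|\le1$. We set
\begin{equation}
\mathcal D_p(A,T)=\sup_{u\ \rm admissible}\ \sup_{t\le T}|D(t)|,\qquad I=0.
\end{equation}

\section{\label{sec:qif}Equivalence in quadratic populations}

\subsection{Arbitrary heterogeneity and input}

Define
\begin{equation}
\|g\|_*=\sum_{n=0}^3\int(1+|\eta|^{1/2})\,|g^{(n)}(\eta)|\,d\eta .
\end{equation}
This norm is finite for Lorentzian, Gaussian and compactly supported $C^3$ densities.

\begin{theorem}\label{thm:qif}
Consider QIF neurons with measurable inputs $|I|\le B$ and $|u|\le1$. Let $A,p\in[0,1]$ and $M=2+1/\tau+\sqrt B$. There is an absolute constant $C$ such that, at all times,
\begin{align}
|s[I+Au]-s[I]|&\le CM\|g\|_*\,A,\label{eq:lip}\\
|D|&\le CM\|g\|_*\,p(1-p)A^2.\label{eq:quad}
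\end{align}
If $g$ is only a density with $\int|\eta|^{1/2}g\,d\eta<\infty$, both left-hand sides still tend to zero with $A$, uniformly in $t$, $I$, $u$ and $p$. The same conclusions hold for tonic populations of active rotators, with $M$ depending also on $b$ and on the support of $g$.
\end{theorem}

We continue the dynamics to complex excitability, as in Refs.~\onlinecite{ott2008,montbrio2015}, and at the same time to complex \emph{amplitude}. Smoothness in the first variable can then be traded for smoothness in the second. The representation of the rate as a boundary value follows the theory of the rotation number \cite{johnson1982}, and the last step is a standard device for boundary values of holomorphic functions \cite{hormander1990}. The estimate is analogous to those for operator Lipschitz functions \cite{aleksandrov2016}.

\medskip
\pf \emph{Continuation.} For complex $\eta,\zeta$ with $\im\eta>|\im\zeta|$, put $q=\eta+I+\zeta u$, so that $\im q>0$. Let
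\[
\ddot y=-qy,\qquad y(0)=1,\quad \dot y(0)=-i\sqrt\eta .
\]
The quantity $\im(-\dot y\bar y)$ is positive at time zero and has derivative $|y|^2\im q$. Hence $y$ never vanishes, and $V=-\dot y/y$ solves $\dot V=V^2+q$ with $\im V>0$. For negative times $V=i\sqrt\eta$. Fix $t$ and define the holomorphic function
\[
W(\eta,\zeta)=\frac1{i\pi}(\kappa*V)(t).
\]

\emph{A bound independent of $t$.} Let $\mu^2=|\eta|+|\zeta|+B\ge|q|$. The equation for $V$ can be written as
\[
V=\frac{d}{dt}\log(V+i\mu)+i\mu+\frac{\mu^2-q}{V+i\mu}.
\]
Since $|V+i\mu|\ge\mu$ and $\im(V+i\mu)^{-1}<0$, we get
\[
\im V\le\frac d{dt}\arg(V+i\mu)+2\mu .
\]
The argument lies in $(0,\pi)$, so one integration by parts gives
\begin{equation}\label{eq:apriori}
0\le\re W\le1/\tau+\mu .
\end{equation}

\emph{Boundary values.} Let $\eta\ne0$ and $\zeta$ be real. We claim that, as $\sigma\downarrow0$, $\re W(\eta+i\sigma,\zeta)$ tends to the mean output at time $t$ of the neurons with excitability $\eta$ and input $I+\zeta u$.

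If $\eta>0$, the stationary voltage density is the Lorentzian with center $\re V=0$ and half-width $\im V=\sqrt\eta$. The M\"obius flow carries it to the Lorentzian with center $\re V(t)$ and half-width $\im V(t)$, whose flux through infinity is $\im V/\pi$ \cite{montbrio2015}. The claim follows by continuity in $\sigma$.

If $\eta<0$, then $y$ converges in $C^1$ on bounded intervals to a real solution, whose zeros $t_n$ are simple and are the spike times. The function $\arg y$ is decreasing, with derivative $-\im V$. It drops by $\pi+o(1)$ across each $t_n$ and by $o(1)$ elsewhere. Hence $\im V/\pi\to\sum_n\delta(t-t_n)$ weakly, and the claim follows because $\kappa$ is continuous.

\emph{Trading derivatives.} Let $\eta$ be real, $\zeta\in[0,1]$ and $0<\sigma\le1$. The function $W(\eta+i\sigma,\cdot)$ is holomorphic on the disc of radius $\sigma$ about $\zeta$. The Cauchy estimates in terms of the real part, together with \eqref{eq:apriori}, give
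\[
|\partial_\zeta^jW(\eta+i\sigma,\zeta)|\le CM(1+|\eta|^{1/2})\,\sigma^{-j},\qquad j=1,2.
\]
For fixed $\sigma$, the higher derivatives have the same growth in $\eta$. Put $Y(\sigma,\zeta)=\int g(\eta)\re W(\eta+i\sigma,\zeta)\,d\eta$. Since $\partial_\sigma W=i\partial_\eta W$, integration by parts gives, for $0\le n\le3$,
\[
|\partial_\sigma^n\partial_\zeta^jY|=\Big|\re\,(-i)^n\!\int g^{(n)}\partial_\zeta^jW\,d\eta\Big|\le CM\|g\|_*\sigma^{-j}.
\]
Now expand $\partial_\zeta^jY$ to second order about $\sigma=1$. Its value at any $\sigma_0\in(0,1]$ is bounded by
\[
CM\|g\|_*\Big(1+\int_{\sigma_0}^1(\sigma-\sigma_0)^2\sigma^{-j}d\sigma\Big)\le2CM\|g\|_* .
\]
Any $C^2$ function of $\zeta$ satisfies
\[
|pY(A)+(1-p)Y(0)-Y(pA)|\le\tfrac12p(1-p)A^2\sup|Y''| .
\]
Letting $\sigma_0\downarrow0$ and using dominated convergence, we obtain \eqref{eq:quad} from $j=2$ and \eqref{eq:lip} from $j=1$.

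The output is linear in $g$, and by \eqref{eq:apriori} it is bounded by $M\int(1+|\eta|^{1/2})|g|\,d\eta$. Approximating $g$ in this norm by smooth functions proves the statement for rough densities. Rotators are treated in Appendix~\ref{app:rot}.\epf

\subsection{Recurrent networks}

Trajectories of a chaotic network cannot be expected to stay close for all time. The equivalence then takes the form of a bound on the input needed to make it exact.

\begin{corollary}\label{cor:net}
Consider finitely many QIF populations, labelled by $a$, with $\|g^a\|_*<\infty$. For $t>0$ let population $a$ receive $I^a=I^a_{\rm ext}+\sum_bJ^{ab}s^b$, where $J$ is any real matrix and the $I^a_{\rm ext}$ are bounded. Let a fraction $p^a$ also receive $Au^a$, with $A,|u^a|\le1$. For every solution $s^a$ there is an exact solution $\tilde s^a$ of the network in which this partial forcing is replaced by a uniform forcing $p^aAu^a+e^a$, and
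\[
|s^a-\tilde s^a|+|e^a|\le CA^2\max_b\,p^b(1-p^b)\qquad\text{for all }t>0.
\]
The constant does not depend on $A$, $p^a$ or $u^a$.
\end{corollary}

\pf Let $\bar s$ be the largest output up to a given time. By \eqref{eq:apriori}, $\bar s\le C(1+\sqrt{\bar s})$. So the inputs $I^a$ are bounded uniformly in time, and Theorem~\ref{thm:qif} applies with these backgrounds. Let $D^a$ be the corresponding defects. Define $\tilde s^a=s[I^a+p^aAu^a]=s^a-D^a$ and $e^a=\sum_bJ^{ab}D^b$. Then $I^a=I^a_{\rm ext}+\sum_bJ^{ab}\tilde s^b+e^a$, as required.\epf

This covers the excitatory--inhibitory network of Ref.~\onlinecite{contreras2026} for all couplings, synaptic times and dynamical regimes.

\section{\label{sec:break}Breakdown for all other neurons}

In this section the population is tonic unless stated otherwise, and there is no recurrent coupling. Constants may depend on the model, on $g$ and on $\tau$.

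\begin{theorem}\label{thm:break}
For every non-exceptional model and every tonic density $g$, there are $c,A_0>0$ and $T_0\ge2$ such that
\begin{equation}\label{eq:lower}
\mathcal D_p(A,T)\ge c\,p(1-p)\min\{1,A^2T\}
\end{equation}
for all $p\in(0,1)$, $0<A\le A_0$ and $T\ge T_0$. If $g\in C^2(\mathbb R)$, then in the same range
\begin{equation}\label{eq:upper}
\mathcal D_p(A,T)\le C\,pA^2T\log^2T .
\end{equation}
\end{theorem}

Theorems~\ref{thm:qif} and~\ref{thm:break} together give \eqref{eq:dichotomy}. The waveforms that prove \eqref{eq:lower} are irregular and depend on $A$, but rhythmic stimuli also violate the equivalence.

\begin{theorem}\label{thm:rhythm}
Consider a non-exceptional model and a tonic density $g$.

(a) If $g\in C^2(\mathbb R)$, there are $c>0$ and a fixed admissible waveform $u$, a periodic train of identical pulses of zero mean, such that with $I=0$
\[
\liminf_{A\to0}\ A^{-1}\sup_t|D(t)|\ge c\,p(1-p)^2\qquad(0<p<1).
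\]

(b) Let $u=\cos\Omega t$ for $t>0$, with $\Omega$ outside a discrete subset of $(0,\infty)$, and let $B>0$ be small. There is $c>0$ such that, for each $p\in(0,1)$ and all sufficiently small $A>0$, some background with $|I|\le B$ gives $\sup_t|D(t)|\ge c(1-p)$.
\end{theorem}

We prove the lower bounds here, and \eqref{eq:upper} in Appendix~\ref{app:upper}.

\subsection{Kicks and echoes}

Write $\hat h(\nu)=\int h(t)e^{i\nu t}dt$, and let $h,\chi\in C_c^\infty(\mathbb R)$ be real. The first will be the shape of a pulse and the second an observation window. Without input, the rotating phase $\psi=\phi-\omega t$ is constant. A weak pulse $ah(t)$ changes it to $K_a(\psi)$.

\begin{lemma}\label{lem:kick}
For small $a$, the map $K_a$ is a circle diffeomorphism, smooth in $(\psi,a,\eta)$, and
\[
K_a(\psi)=\psi+aH(\psi)+O(a^2),\qquad H_m=z_m\hat h(m\omega).
\]
The sum $\sum_n\chi(t_n)$ over the spike times is also smooth in $(\psi,a,\eta)$.
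\end{lemma}

\pf Each spike time is obtained from the previous one by solving the smooth equation
\begin{equation}\label{eq:firing}
\frac{dt}{dx}=\frac1{f(x)+Z(x)[\eta+I(t)]},\qquad 0\le x\le1,
\end{equation}
with $I=ah$. We have $t_n=(2\pi n-\psi)/\omega$ before the pulse and $t_n=(2\pi n-K_a(\psi))/\omega$ after it. This proves smoothness, even if $z$ jumps. Equation~\eqref{eq:phase} gives $H(\psi)=\int z(\psi+\omega t)h(t)\,dt$.\epf

A pulse applied at time $t_1$ acts by $\psi\mapsto K_a(\psi+\omega t_1)-\omega t_1$. We measure the activity near a time $t_*$ by
\[
R[I]=\int\chi(t-t_*)\,r(t)\,dt=\int[(1-\tau\partial_t)^2\chi](t-t_*)\,s(t)\,dt .
\]
Let $D_R$ be the defect \eqref{eq:defect} with $R$ in place of $s$. Then $|D_R|\le C\sup|D|$, where the supremum is over the window, so it is enough to bound $D_R$ from below. If the window is free of input, a neuron with phase $\phi$ at time $t_*$ contributes
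\[
S(\phi)=\sum_n\chi\Big(\frac{2\pi n-\phi}{\omega}\Big),\qquad S_m=\frac{\omega}{2\pi}\hat\chi(m\omega).
\]

For two pulses applied at times $t_*-d_1<t_*-d_2$, the coefficient in $R$ of the product of their amplitudes is
\begin{align}
\Gamma(d_1,d_2)&=-\int g\,\big\langle S'(\phi)H(\phi-\omega d_2)H'(\phi-\omega d_1)\big\rangle\,d\eta\nonumber\\
&=\sum_{m,m'}\int g\,\gamma_{mm'}\,e^{i\omega(md_1-m'd_2)}\,d\eta,\label{eq:Gamma}
\end{align}
where $\gamma_{mm'}=m(m'-m)H_{-m}H_{m'}S_{m-m'}$ decays rapidly in $m$ and $m'$. This is the type of echo studied in Ref.~\onlinecite{ott2008echo}. For coprime integers $0<k<l$, the Riemann--Lebesgue lemma gives
\begin{equation}\label{eq:E}
\lim_{\ell\to\infty}\Gamma(l\ell,k\ell)=E:=\sum_{j\ne0}\int g\,\gamma_{jk,jl}\,d\eta .
\end{equation}
Let $G$ be the density of the frequencies, regard the $z_m$ as functions of $\omega$, and define
\[
Q_{kl}(\nu)=\sum_{j\ge1}\big(G\,\bar z_{jk}\,z_{jl}\big)(\nu/j),\qquad\nu>0 .
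\]
The substitution $\nu=j\omega$ turns \eqref{eq:E} into
\begin{equation}\label{eq:E2}
E=\frac{k(l-k)}{\pi}\re\!\int_0^\infty\!\!\nu\,Q_{kl}(\nu)\,\hat h(-k\nu)\hat h(l\nu)\hat\chi((k-l)\nu)\,d\nu .
\end{equation}

\begin{lemma}\label{lem:echo}
For a non-exceptional model there are coprime $k<l$ such that $Q_{kl}\ne0$ on a set of positive measure. For such a pair and any $h\not\equiv0$, some window $\chi$ gives $E\ne0$.
\end{lemma}

\pf Let $k,l$ be the two indices of Lemma~\ref{lem:class} divided by their greatest common divisor. By analyticity, $z_{jk}z_{jl}\not\equiv0$ for some $j$. Let $j_0$ be the least such $j$, and let $\omega_->0$ be the lowest point of the support of $G$. For $j_0\omega_-<\nu<(j_0+1)\omega_-$, only the term $j=j_0$ contributes to $Q_{kl}$. It is nonzero on a set of positive measure, since $z_{j_0k}z_{j_0l}$ has isolated zeros.

The function $\hat h$ also has isolated zeros. Hence $\nu Q_{kl}(\nu)\hat h(-k\nu)\hat h(l\nu)$ is a nonzero integrable function on the positive half-line, and the real part of its Fourier transform is not identically zero. By \eqref{eq:E2}, $E$ is a nonzero multiple of the integral of $\chi$ against a rescaling of this real part.\epf

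\subsection{Arbitrarily weak stimuli}

To prove \eqref{eq:lower}, we play a random sequence of pulses and then replay it at a different speed, so that the echoes of all matching pairs arrive together. Photon echoes produced with incoherent light rest on a related idea \cite{asaka1984}.

Fix an admissible $h\not\equiv0$ supported in $(0,1)$, and $k,l,\chi$ with $E\ne0$. Choose $L>1$ so large that $\chi$ is supported in $(1-L,L)$ and $|\Gamma(l\ell,k\ell)-E|\le|E|/2$ for all $\ell\ge L$. For $N\ge1$, set
\[
\ell_n=(kN+n)L\quad(1\le n\le N),\qquad t_*=l\ell_N .
\]
Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and put
\[
u_1=\sum_n\epsilon_nh(t-t_*+l\ell_n),\qquad u_2=\sum_n\epsilon_nh(t-t_*+k\ell_n).
\]
Since $l\ell_1-k\ell_N\ge L$, the pulses are disjoint, $u_1$ ends before $u_2$ starts, and $u_2$ ends before the window. The waveforms $u_1$, $u_2$ and $u_1+u_2$ are admissible.

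\begin{lemma}\label{lem:random}
Let $\Phi$ be a composition of $N$ kicks, or of $N$ inverse kicks, with independent signs. Write the $n$th map as $\psi\mapsto\psi+a\epsilon_nB_n(\psi)+O(a^2)$, where $B_n$ is a translate of $\pm H$, and let $\xi=\sum_n\epsilon_nB_n$. If $a$ is small and $\lambda=|a|\sqrt N\le1$, then
\[
\|\Phi-\psi\|_4+\|a\xi\|_2+\|a\xi'\|_2\le C\lambda,
\]
\[
\|\Phi-\psi-a\xi\|_2+\|\Phi'-1-a\xi'\|_2\le C\lambda^2 .
\]
The norms are taken over the signs. The bounds are uniform in $\psi$, $\eta$ and the pulse times.
\end{lemma}

\pf Let $\psi_n$ be the phase after $n$ maps, with $\psi_0=\psi$. Then
\begin{align*}
\psi_n-\psi&=a\sum_{i\le n}\epsilon_iB_i(\psi_{i-1})+O(\lambda^2),\\
\log\Phi'&=a\sum_{i\le N}\epsilon_iB_i'(\psi_{i-1})+O(\lambda^2).
\end{align*}
Both sums are martingales with increments $O(a)$. By Azuma's inequality \cite{azuma1967}, they have Gaussian tails on the scale $\lambda$. The same is true of $a\xi$ and $a\xi'$, which gives the first bound.

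Replacing $\psi_{i-1}$ by $\psi$ changes each sum by a martingale of variance at most $Ca^2\sum_i\|\psi_{i-1}-\psi\|_2^2\le C\lambda^4$. Finally, the Gaussian tails give $\|\Phi'-1-\log\Phi'\|_2\le C\lambda^2$.\epf

Let $\Phi_1$ and $\Phi_2$ be the maps of the rotating phase produced by $au_1$ and $au_2$. The density after the first train is $\rho=(\Phi_1^{-1})'$. With $S_*=S(\cdot+\omega t_*)$, consider the mixed difference
\begin{align*}
\mathcal M(a)&=\mathbb E\big(R[au_1+au_2]-R[au_1]-R[au_2]+R[0]\big)\\
&=\int g\;\mathbb E\big\langle(S_*\circ\Phi_2-S_*)(\rho-1)\big\rangle\,d\eta .
\end{align*}
Apply Lemma~\ref{lem:random} to $\Phi_2$ and to $\Phi_1^{-1}$. Up to errors $O(\lambda^2)$ in the $L^2$ norm, the two factors are
\begin{gather*}
aS_*'(\psi)\sum_n\epsilon_nH(\psi+\omega t_*-\omega k\ell_n),\\
-a\sum_n\epsilon_nH'(\psi+\omega t_*-\omega l\ell_n).
\end{gather*}
The factors are not independent, but the Cauchy--Schwarz inequality bounds the error in their product by $O(\lambda^3)$. In the main term only pairs with equal indices survive the expectation. Therefore
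\begin{equation}
\mathcal M(a)=a^2\sum_{n=1}^N\Gamma(l\ell_n,k\ell_n)+O(\lambda^3).
\end{equation}
By the definition of the defect,
\[
p\mathcal M(A)-\mathcal M(pA)=\mathbb E\big(D_R[u_1+u_2]-D_R[u_1]-D_R[u_2]\big).
\]
With $\lambda=A\sqrt N$, the left-hand side has modulus at least $\frac12p(1-p)|E|\lambda^2-Cp\lambda^3$. For $p\le1/2$ and $\lambda$ below a fixed $\lambda_0$, this exceeds $cp\lambda^2$. So for some choice of signs, one of the three waveforms has $|D_R|\ge cp\lambda^2/3$. The window ends before a time $C_1N$. Taking $N=\lfloor\min\{T/C_1,\lambda_0^2/A^2\}\rfloor$ proves \eqref{eq:lower} for $p\le1/2$.

For $p>1/2$, choose $j$ with $p^j\in(1/4,1/2]$. Writing $D_p[u]$ for the defect with fraction $p$ and waveform $u$, we have the telescoping identity
\[
D_{p^j}[u]=\sum_{i=0}^{j-1}p^{\,j-1-i}D_p[p^iu].
\]
Hence $\mathcal D_p\ge(1-p)\mathcal D_{p^j}$, which completes the proof of \eqref{eq:lower}.\epf

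\subsection{Periodic pulse trains}

We now prove Theorem~\ref{thm:rhythm}(a). Choose $\Omega$ with $Q_{kl}(\Omega)\ne0$, and let $L=2\pi/\Omega$. Take $u=\sum_{n\ge0}h(t-nL)$, where $h$ is supported in $(0,L)$ and has zero integral, so that $H_0=0$. Let $\chi$ be supported in $(0,\infty)$, and let $t_*=NL$. Both $h$ and $\chi$ are specified below.

\emph{Expansion of the density.} Put $\alpha=\omega L$ and $\mathcal U\rho=\rho(\cdot-\alpha)$. Under the input $au$, the phase density at time $nL$ obeys $\rho_{n+1}=\mathcal U\mathcal L_a\rho_n$ with $\rho_0=1$, where $\mathcal L_a$ is the transfer operator of $K_a$. It preserves the mean and does not increase the $L^1$ norm. Its Taylor expansion is $1+a\mathcal L_1+a^2\mathcal L_2+\cdots$, with $\mathcal L_1\rho=-(H\rho)'$. The remainder after the terms of order less than $j$ is $O(|a|^j\|\rho\|_{C^j})$. The first two Taylor coefficients of $\rho_n$ are
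\begin{align*}
\rho_n^{(1)}&=\sum_{i=1}^n\mathcal U^i\mathcal L_11,\\
\rho_n^{(2)}&=\sum_{i=1}^n\mathcal U^i\mathcal L_21+\sum_{1\le i_2<i_1\le n}\mathcal U^{i_2}\mathcal L_1\,\mathcal U^{i_1-i_2}\mathcal L_11 .
\end{align*}

Let $X_m=\min\{N,|1-e^{im\alpha}|^{-1}\}$. Since $G$ is bounded, $\int gX_m^2\,d\eta\le CN$ for all $m\ne0$. For $n\le N$, the single sums involve geometric series bounded by $2X_m$ with $m\ne0$. The double sum involves
\[
\Big|\sum_{1\le i_2<i_1\le n}e^{i\alpha(mi_1-m'i_2)}\Big|\le2X_m(X_{m'}+X_{m-m'}).
\]
To check this, sum first over $i_1$ if $X_m<N$, and first over $i_2$ otherwise. The coefficients decay rapidly, and they vanish unless $m$, $m'$ and $m-m'$ are all nonzero. Consequently,
\[
\int g\,\|\rho_n^{(1)}\|_{C^2}\,d\eta\le C\sqrt N,\qquad\int g\,\|\rho_n^{(2)}\|_{C^1}\,d\eta\le CN .
\]
The approximation $1+a\rho_n^{(1)}+a^2\rho_n^{(2)}$ satisfies the recursion up to an $L^1$ error of at most
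\[
C|a|^3\big(1+\|\rho_n^{(1)}\|_{C^2}+\|\rho_n^{(2)}\|_{C^1}\big).
\]
Adding these errors, we find that it differs from $\rho_N$ by $O(|a|^3N^2)$ after integration against $g$.

By Lemma~\ref{lem:kick}, the contribution to $R$ of a neuron with phase $\phi$ at time $t_*$ is $S+aS^{(1)}+O(a^2)$, where $S^{(1)}$ is smooth and independent of $N$. Thus, for some $R_1$ independent of $a$,
\begin{align}
R[au]=R[0]+aR_1&+a^2\!\!\sum_{1\le i_2<i_1\le N}\!\!\Gamma(i_1L,i_2L)\nonumber\\
&+O(a^2\sqrt N+|a|^3N^2).\label{eq:perexp}
\end{align}

\emph{Growth of the second-order term.} By \eqref{eq:Gamma}, the sum in \eqref{eq:perexp} is
\[
\sum_{m,m',j}n_{mm'j}\int G\gamma_{mm'}e^{ijL\omega}\,d\omega,
\]
where $n_{mm'j}\le N$ counts the pairs $1\le i_2<i_1\le N$ with $mi_1-m'i_2=j$. The integrals are absolutely summable because $G\in C^2$. Let $d=\gcd(m,m')$. For the indices with $\gamma_{mm'}\not\equiv0$, the ratio $n_{mm'j}/N$ tends to $d/|m'|$ if $0<m/m'<1$ and $d$ divides $j$, and to zero otherwise. Poisson summation in $j$ shows that the sum in \eqref{eq:perexp} equals $N(E_{\rm per}+o(1))$, where
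\begin{align*}
E_{\rm per}=\frac\Omega\pi\re\sum_{k',l'}\sum_{\nu\in\Omega\mathbb N}&\frac{k'(l'-k')}{l'}\,\nu\,Q_{k'l'}(\nu)\\
&\times\hat h(-k'\nu)\hat h(l'\nu)\hat\chi((k'-l')\nu)
\end{align*}
and $k'<l'$ range over coprime positive integers.

\emph{Choice of $h$ and $\chi$.} Each pair $(k'\nu,l'\nu)=(n\Omega,n'\Omega)$ with $0<n<n'$ occurs exactly once in $E_{\rm per}$. Take $\chi=\chi_0(t)\cos((l-k)\Omega t+\beta)$, where the translates of $\chi_0$ by multiples of $L$ add up to one. Then $E_{\rm per}=\re\,e^{i\beta}\mathcal B(h)$, with
\[
\mathcal B(h)=\sum_{n>0}c_n\,\hat h(-n\Omega)\,\hat h((n+l-k)\Omega).
\]
The $c_n$ grow at most polynomially, and $c_k\ne0$.

Regard $\mathcal B$ as a quadratic form on smooth, real, $L$-periodic functions of zero mean. It does not vanish on $\cos k\Omega t+\cos l\Omega t$. Applying a partition of unity to a primitive, we write this function as a finite sum of zero-mean pieces supported on arcs shorter than $L/4$. By polarization, $\mathcal B$ is nonzero on one piece or on a sum of two pieces, and such a function vanishes on an arc. Translation only multiplies $\mathcal B$ by a phase. We therefore obtain $h$ supported in $(0,L)$ with $\mathcal B(h)\ne0$. We rescale it so that $u$ is admissible, and choose $\beta$ so that $E_{\rm per}\ne0$.

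Equation~\eqref{eq:perexp} now gives, as $N\to\infty$,
\[
D_R=pA^2N\big[(1-p)E_{\rm per}+o(1)+O(AN)\big].
\]
The choice $N=\lfloor c(1-p)/A\rfloor$ with a small constant $c$ proves part (a).\epf

\subsection{Sinusoidal forcing}

A weak sinusoid slightly shifts the frequency of a neuron, and over a long delay this is enough to erase an echo. The following lemma is proved in Appendix~\ref{app:shift}.

\begin{lemma}\label{lem:shift}
Let $2\Omega/\omega\notin\mathbb Z$. Under the input $a\cos\Omega t$, the phase advances during any time interval of length $T$ by
\[
(\omega+a^2\omega_2)T+O(|a|+|a|^3T),
\]
where $\omega_2=\omega_2(\eta)$. For a non-exceptional model and $\Omega$ outside a discrete subset of $(0,\infty)$, we have $\omega_2\ne0$ for almost every $\eta$.
\end{lemma}

To prove Theorem~\ref{thm:rhythm}(b), take an admissible $h$ supported in $(0,1)$ and $k,l,\chi$ with $E\ne0$. Let $\varepsilon=B/2$ and $\ell=\Lambda/A^2$, with $\Lambda>0$ fixed. The background consists of two pulses $\varepsilon h$, applied at times $0$ and $(l-k)\ell$, plus $A\cos\Omega t$ between these times and $-A\cos\Omega t$ afterwards. We observe at $t_*=l\ell$.

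Add the stimulus $\zeta A\cos\Omega t$, with $\zeta\in\{0,p,1\}$. The total amplitude of the sinusoid is $(\zeta+1)A$ in the first interval and $(\zeta-1)A$ in the second. During the pulses and the window, its effect is $O(A)$ by \eqref{eq:firing}. By Lemma~\ref{lem:shift}, for almost every $\eta$ a neuron with initial phase $\phi$ contributes
\begin{equation}\label{eq:two}
S\big(k\alpha+K_\varepsilon((l-k)\alpha+\beta+K_\varepsilon(\phi))\big)+o(1)
\end{equation}
as $A\to0$, where
\[
\alpha=\omega\ell+\Lambda\omega_2(\zeta-1)^2,\qquad\beta=4(l-k)\Lambda\omega_2\zeta .
\]
Let $\mathcal E_\eta(\beta)$ be the average of the first term of \eqref{eq:two} over $\phi$ and $\alpha$. By dominated convergence and the Riemann--Lebesgue lemma, $R\to\int g\,\mathcal E_\eta(\beta)\,d\eta$.

For $\zeta=0$ we have $\beta=0$. If we give the two pulses separate amplitudes, $\mathcal E_\eta(0)-\langle S\rangle$ vanishes when either amplitude does, and its mixed derivative at zero is $\sum_j\gamma_{jk,jl}$. The limit of $R$ is therefore $\int g\langle S\rangle\,d\eta+\varepsilon^2E+O(\varepsilon^3)$.

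For $\zeta\ne0$, average the limit over $\Lambda\in(0,\Lambda_0)$ and let $\Lambda_0\to\infty$. Since $\omega_2\ne0$ almost everywhere, this averages $\mathcal E_\eta$ over $\beta$. The result is $\int g\langle S\rangle\,d\eta$, both for $\zeta=p$ and for $\zeta=1$.

The averaged limit of $D_R$ is thus $(1-p)[\varepsilon^2E+O(\varepsilon^3)]$. If $B$ is small, some $\Lambda$ gives $\lim_{A\to0}|D_R|\ge\frac12(1-p)\varepsilon^2|E|$.\epf

\subsection{Consequences and extensions}

The breakdown restricts the macroscopic descriptions that these populations can have.

\begin{corollary}\label{cor:nomodel}
For a tonic population of non-exceptional neurons there is $c>0$ with the following property. Take any finite-dimensional, locally Lipschitz system $\dot{\mathbf y}=\mathbf F(\mathbf y,I)$ with a continuous output, started at an equilibrium that is asymptotically stable for $I=0$. Then, for every small $A$, its output differs from $s[Au]$ by at least $c$ at some time, for some admissible $u$.
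\end{corollary}

\pf By \eqref{eq:lower} with $p=1/2$, for every small $A$ some admissible $u$ gives $\sup_t|s[Au]-s[0]|\ge3c$. By Malkin's theorem \cite{hahn1967}, solutions starting at an asymptotically stable equilibrium stay arbitrarily close to it under sufficiently small bounded perturbations. The output of the model therefore varies by less than $c$ when $A$ is small. It must be in error by at least $c$, either for this $u$ or for $u=0$.\epf

The failure is not an artifact of compact support.

\begin{corollary}\label{cor:gauss}
Continue a non-exceptional model below the reset in any way, and let the neurons with $\eta\le\eta_c$ start in any stationary state. Fix $p\in(0,1)$. Then $\limsup_{A\to0}\mathcal D_p(A,\infty)>0$ for Gaussian $g$ of any variance and any mean outside a discrete set. If $Z=Z'=0$ at an endpoint, the same holds for Lorentzian $g$ with almost any center and width.
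\end{corollary}

\pf Fix a tonic density $g_0$. Theorem~\ref{thm:break} gives amplitudes $A_n\to0$, waveforms and times for which the defects $d_n(\eta)$ at fixed excitability satisfy $|\int g_0d_n\,d\eta|\ge c$. Interspike intervals are at least $c/(1+|\eta|)$, so $|d_n|\le C(1+|\eta|)$. Along a subsequence, $d_n/(1+|\eta|)$ converges weak-$*$ in $L^\infty$ to some $d/(1+|\eta|)$ with $d\ne0$. The conclusion holds whenever $\int gd\,d\eta\ne0$.

Convolution with a Gaussian is injective on tempered distributions, so this integral is a nonzero analytic function of the mean. If $Z=Z'=0$ at an endpoint, the bound improves to $|d_n|\le C(1+|\eta|^{1/2})$. For Lorentzian $g$ the integral is then the Poisson integral of $d$, a nonzero harmonic function of center and width.\epf

Nor does the failure depend on having a single state variable.

\begin{corollary}\label{cor:cond}
Let $\dot{\mathbf x}=\mathbf f(\mathbf x,\eta)+\mathbf e\,I(t)$ be real analytic. Suppose that, for $\eta$ in an open interval, it has a smooth family of exponentially stable limit cycles with $\omega'\ne0$, and that it spikes once per cycle on crossing a transversal section. Suppose that two harmonics $m\ge1$ of its phase response curve are not identically zero. Then, for any $g$ with compact support in this interval and uniform initial phases, $\mathcal D_p(A,\infty)\ge c\,p(1-p)$ for all small $A$.
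\end{corollary}

\pf Define $K_a$ through the asymptotic phase of a neuron that starts on the cycle. It has the expansion of Lemma~\ref{lem:kick}, with $z_m$ analytic in $\eta$, so Lemma~\ref{lem:echo} applies. The estimates in the proof of \eqref{eq:lower} are uniform in the spacing $L$, once $L$ is large. Fix $A$ and $N$ and let $L\to\infty$. The neurons then return to the cycle between pulses, and the true value of $R$ differs by $o(1)$ from that computed with the maps $K_a$.\epf

\section{\label{sec:disc}Discussion and Conclusions}

The amplitude--fraction equivalence of Ref.~\onlinecite{contreras2026} depends on the neuron model, and not on the Lorentzian form of the heterogeneity. For QIF neurons it holds with the predicted correction for every sufficiently smooth and decaying distribution, at all times and in every regime of the network. Within the class \eqref{eq:model}, only QIF neurons and active rotators have this uniform property. Their phase response has a single harmonic, so a stationary population cannot be made to echo.

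For all other models, heterogeneity hides past input without erasing it. For smooth tonic densities and no background, the equivalence is accurate to $o(A)$ while $T\log^2T\ll1/A$. It can fail at first order when $T\sim1/A$, and by a finite amount when $T\sim1/A^2$. Thus the theta neuron, although canonical for a single cell near threshold, is not representative of the long-time response of noiseless populations. Every smooth perturbation that makes it non-exceptional lies on the other side of \eqref{eq:dichotomy}.

Several questions remain open. Our lower bounds concern populations without recurrent coupling and use designed inputs. We have not decided the case of a single sinusoid with no background, nor that of typical random backgrounds. A logarithmic gap remains between \eqref{eq:lower} and \eqref{eq:upper}. Corollary~\ref{cor:net} bounds a residual input, and does not by itself compare Lyapunov exponents. Finally, independent noise damps echoes \cite{ott2008echo}. We expect it to restore the equivalence for non-exceptional neurons, with a correction that grows with the phase diffusion time. If so, measuring the defect under pulse trains of increasing length would give access to that time.

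\appendix

\section{\label{app:class}Neurons with a single harmonic}

We prove Lemma~\ref{lem:class} by contraposition. Suppose that, for some $k\geq1$ and all $\eta>\eta_c$, the curve $z$ contains only the harmonics $0$ and $\pm k$. Then $\partial_\phi^3z+k^2\partial_\phi z=0$, and $z$ and $\partial_\phi z$ take equal values at the two ends of the cycle. Using $z=\omega/(F+\eta)$ and $\omega\partial_\phi=(F+\eta)\partial_V$, the differential equation becomes
\begin{equation}\label{eq:class}
F'''(F+\eta)^2-2F'F''(F+\eta)+F'^3+k^2\omega^2F'=0 .
\end{equation}
The curve $z$ vanishes at an end exactly when that end is at infinite voltage. So either both ends are infinite, or both are finite and $F$ and $F'$ take equal values there.

If $F$ is constant, the finiteness of the period forces finite ends, and the model is the perfect integrator. Otherwise, evaluate \eqref{eq:class} at a point where $F'\ne0$. This shows that $k^2\omega^2=c_2\eta^2+c_1\eta+c_0$, where $c_2\ge0$ by positivity. The coefficient of $\eta^2$ in \eqref{eq:class} then gives $F'''+c_2F'=0$ for all $V$.

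If $c_2=0$, then $F$ is a nonconstant polynomial of degree at most two. The values of $F$ and $F'$ cannot both agree at two distinct points, so the ends are infinite. The finiteness of the period makes $F$ quadratic with positive leading coefficient, which is the QIF neuron.

If $c_2>0$, then $F$ is a constant plus a sinusoid. It is bounded, so the ends are finite, and the matching conditions put them a whole number of periods apart. This is the active rotator.

\section{\label{app:rot}Active rotators}

Let $\dot\theta=q-b\sin\theta$, with spikes at $\theta=\theta_*$ modulo $2\pi$. If a spike occurs only once every $n_0$ turns, the stationary density is still $2\pi$-periodic and remains so, and the rate is simply divided by $n_0$.

For real $q$, the flow preserves the Poisson densities $\frac1{2\pi}\re\frac{1+we^{-i\theta}}{1-we^{-i\theta}}$ \cite{ott2008,marvel2009}, with
\[
\dot w=iqw+\tfrac b2(1-w^2).
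\]
Substituting this equation shows that the flux through $\theta_*$ is the real part of
\[
\mathcal J=\frac1{2\pi}\Big[q+ibw+2i\frac d{dt}\log(1-we^{-i\theta_*})\Big].
\]

Now take $q=\eta+I+\zeta u$ with $\im\eta>|\im\zeta|$. For negative times, let $w$ be the root of $i\eta w+\frac b2(1-w^2)=0$ in the unit disc. This root is unique and holomorphic for $\eta\notin[-b,b]$, and it gives the stationary density for real $\eta>b$. The open disc is invariant, because
\[
\frac d{dt}(1-|w|^2)=2|w|^2\im q-b\,(1-|w|^2)\re w .
\]
Hence $W=(\kappa*\mathcal J)(t)$ is holomorphic. Since $|\arg(1-we^{-i\theta_*})|<\pi/2$, it satisfies
\[
|\re W|\le\sup|q|+b+1/\tau .
\]
For real $\eta>b$, the boundary value of $\re W$ is the output, by continuity. This bound replaces \eqref{eq:apriori}, and the rest of the proof of Theorem~\ref{thm:qif} is unchanged.

\section{\label{app:upper}The upper bound on the defect}

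We prove \eqref{eq:upper} by a dyadic argument of Rademacher--Menshov type. Let $u$ be admissible and $a$ small. Define
\[
\vartheta(t)=\omega t+az_0\int_0^tu\,dt',\qquad\tilde z=z-z_0,\qquad\psi=\phi-\vartheta .
\]
Under the input $au$ we have $\dot\psi=au\,\tilde z(\psi+\vartheta)$. Also,
\[
\vartheta(t)-\vartheta(t')=(t-t')\tilde\omega,\qquad\tilde\omega=\omega+a\bar uz_0,
\]
where $\bar u\in[-1,1]$ is the mean of $u$ between $t'$ and $t$. For small $a$, the map $\eta\mapsto\tilde\omega$ is a diffeomorphism near the support of $g$, with uniform bounds.

For a time interval $J$, let $\Psi_J$ be the backward flow of $\psi$ across $J$, and set
\begin{align*}
\xi_J(\psi)&=\int_Ju\,\tilde z(\psi+\vartheta)\,dt,\\
X_J&=\|\xi_J\|_\infty+\|\xi_J'\|_\infty,\\
e_J&=\|\Psi_J-\mathrm{id}+a\xi_J\|_\infty .
\end{align*}
Since $z$ is piecewise Lipschitz and $\dot\vartheta\ge c>0$, we have $e_J\le Ca^2$ whenever $|J|\le1$.

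\emph{Mean square of $X_J$.} Integration by parts in time gives
\[
\xi_J'=O(1)-\int_J\omega\dot u\,\dot\vartheta^{-2}\,\tilde z(\psi+\vartheta)\,dt .
\]
Let $v$ be either $u$ or $\omega\dot u\dot\vartheta^{-2}$. Both are smooth in $\eta$, uniformly in time. Two integrations by parts in $\tilde\omega$ give, for $m\ne0$,
\[
\int g\Big|\int_Jve^{im\vartheta}dt\Big|^2d\eta\le\iint_{J^2}\frac{C\,dt\,dt'}{(1+|m||t-t'|)^2}\le\frac{C|J|}{|m|}.
\]
Since $|z_m|\le C/|m|$ and $\sum_m|m|^{-3/2}<\infty$, Minkowski's inequality yields
\begin{equation}\label{eq:X}
\int gX_J^2\,d\eta\le C(1+|J|).
\end{equation}

\emph{Bisection.} Split $J$ into an earlier half $J_1$ and a later half $J_2$, so that $\Psi_J=\Psi_{J_1}\circ\Psi_{J_2}$. Then
\[
e_J\le e_{J_1}+e_{J_2}+|a|X_{J_1}\min\{|a|X_{J_2}+e_{J_2},\,2\}.
\]
Using $\min\{e,2\}\le\sqrt{2e}$, we obtain for $0<\delta\le1$
\[
e_J\le(1+\delta)(e_{J_1}+e_{J_2})+\delta^{-1}a^2(X_{J_1}^2+X_{J_2}^2).
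\]
For $t\le T$, bisect $[0,t]$ to depth $d=\lceil\log_2T\rceil$, and take $\delta=1/d$. By \eqref{eq:X}, each level contributes at most $Ca^2dT$ after integration against $g$. Hence
\[
\int g\,e_{[0,t]}\,d\eta\le Ca^2T\log^2T .
\]

\emph{The spike count.} The neuron whose lifted phase is zero at time $t$ started at $\psi_*=\Psi_{[0,t]}(-\vartheta(t))$. A neuron starting at $\psi_0\in[0,2\pi)$ has therefore fired $\lfloor(\psi_0-\psi_*)/2\pi\rfloor$ times, and the average of this number is $-\psi_*/2\pi$. The mean count $\mathcal N(t)$ of the population satisfies
\[
2\pi\mathcal N(t)=\int g\,\big[\vartheta(t)+a\,\xi_{[0,t]}(-\vartheta(t))\big]d\eta+O(a^2T\log^2T).
\]
The first term is affine in $a$. The second is
\[
a\int_0^tu(t')\int g\,\tilde z\big((t'-t)\tilde\omega\big)\,d\eta\,dt' .
\]
Use $\tilde\omega$ as the inner integration variable. Then $a$ enters the inner integral only through the weight and through the dependence of $\tilde z$ on $\eta$ at fixed phase, and both are Lipschitz. So the second term is linear in $a$ up to $O(a^2t)$.

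It follows that $\mathcal N$ is affine in $a$ up to $O(a^2T\log^2T)$. The same holds for $s$, because $s[au]-s[0]$ is the convolution of $\dot\kappa$ with the change in $\mathcal N$. The affine part cancels in \eqref{eq:defect}, which proves \eqref{eq:upper}.

\section{\label{app:shift}The frequency shift}

We prove Lemma~\ref{lem:shift}. For $I=a\cos\Omega t$, Eq.~\eqref{eq:firing} is analytic in $(t,a,\eta)$. The map from one spike time to the next is
\[
t\mapsto t+P+a\,b_1(\Omega t)+a^2b_2(\Omega t)+O(a^3).
\]
Here $b_2(\theta)$ contains only the harmonics $0$ and $\pm2$, and
\[
b_1(\theta)=\re(\varrho e^{i\theta}),\qquad\varrho=-\frac1\omega\int_0^Pz(\omega t)e^{i\Omega t}dt .
\]
All coefficients are analytic in $\eta$.

Make the change of variable $t=t'+aw_1(\Omega t')+a^2w_2(\Omega t')$. It turns the map into $t'\mapsto t'+P+a^2P_2+O(a^3)$, provided that
\begin{align*}
w_1(\theta+\Omega P)-w_1(\theta)&=b_1,\\
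w_2(\theta+\Omega P)-w_2(\theta)&=b_2+\Omega b_1'w_1-P_2 .
\end{align*}
When $2\Omega/\omega\notin\mathbb Z$, these equations are solved by trigonometric polynomials, with $w_1=\re[\varrho e^{i\theta}/(e^{i\Omega P}-1)]$ and
\[
P_2=\langle b_2\rangle-\tfrac14\Omega|\varrho|^2\cot(\pi\Omega/\omega).
\]
Thus $t_n=t_0+n(P+a^2P_2)+O(|a|+n|a|^3)$. Between spikes, the phase is within $O(a)$ of its linear interpolation. This proves the first claim, with $\omega_2=-\omega P_2/P$.

By Lemma~\ref{lem:class}, choose $m\ge1$ with $z_m\not\equiv0$. Since $\omega$ takes every positive value, there is an $\eta$ with $m\omega=\Omega$. At that point $|\varrho|=P|z_m|/\omega$, which is nonzero for $\Omega$ outside a discrete set. The function $P_2\sin(\pi\Omega/\omega)$ is analytic on $(\eta_c,\infty)$ and does not vanish at this $\eta$. Its zeros are therefore isolated, and $\omega_2\ne0$ almost everywhere.

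\begin{thebibliography}{99}

\bibitem{wilson1972} H. R. Wilson and J. D. Cowan, ``Excitatory and inhibitory interactions in localized populations of model neurons,'' Biophys. J. \textbf{12}, 1 (1972).

\bibitem{ott2008} E. Ott and T. M. Antonsen, ``Low dimensional behavior of large systems of globally coupled oscillators,'' Chaos \textbf{18}, 037113 (2008).

\bibitem{ott2009} E. Ott and T. M. Antonsen, ``Long time evolution of phase oscillator systems,'' Chaos \textbf{19}, 023117 (2009).

\bibitem{luke2013} T. B. Luke, E. Barreto, and P. So, ``Complete classification of the macroscopic behavior of a heterogeneous network of theta neurons,'' Neural Comput. \textbf{25}, 3207 (2013).

\bibitem{montbrio2015} E. Montbri\'o, D. Paz\'o, and A. Roxin, ``Macroscopic description for networks of spiking neurons,'' Phys. Rev. X \textbf{5}, 021028 (2015).

\bibitem{marvel2009} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, ``Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action,'' Chaos \textbf{19}, 043104 (2009).

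\bibitem{pietras2023} B. Pietras, R. Cestnik, and A. Pikovsky, ``Exact finite-dimensional description for networks of globally coupled spiking neurons,'' Phys. Rev. E \textbf{107}, 024315 (2023).

\bibitem{pyragas2022} V. Pyragas and K. Pyragas, ``Mean-field equations for neural populations with $q$-Gaussian heterogeneities,'' Phys. Rev. E \textbf{105}, 044402 (2022).

\bibitem{gast2026} R. Gast, S. Takasu, H. Schmidt, and A. Kennedy, ``A multi-ensemble mean-field reduction method for networks of globally coupled phase oscillators with arbitrary parameter distributions,'' arXiv:2607.09516 (2026).

\bibitem{ermentrout1986} G. B. Ermentrout and N. Kopell, ``Parabolic bursting in an excitable system coupled with a slow oscillation,'' SIAM J. Appl. Math. \textbf{46}, 233 (1986).

\bibitem{cardin2009} J. A. Cardin \emph{et al.}, ``Driving fast-spiking cells induces gamma rhythm and controls sensory responses,'' Nature \textbf{459}, 663 (2009).

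\bibitem{uribarri2019} G. Uribarri and G. B. Mindlin, ``Resonant features in a forced population of excitatory neurons,'' arXiv:1902.06008 (2019).

\bibitem{contreras2026} G. Contreras-Aso, F. J. Mar\'in-Rodr\'iguez, and G. B. Mindlin, ``Torus breakdown and collective chaos in heterogeneously forced excitatory--inhibitory neural populations with cascaded synapses,'' arXiv:2611.32826 (2026).

\bibitem{wormell2019} C. L. Wormell and G. A. Gottwald, ``Linear response for macroscopic observables in high-dimensional systems,'' Chaos \textbf{29}, 113127 (2019).

\bibitem{hahn1950} E. L. Hahn, ``Spin echoes,'' Phys. Rev. \textbf{80}, 580 (1950).

\bibitem{ott2008echo} E. Ott, J. H. Platig, T. M. Antonsen, and M. Girvan, ``Echo phenomena in large systems of coupled oscillators,'' Chaos \textbf{18}, 037115 (2008).

\bibitem{chen2016} T. Chen, M. R. Tinsley, E. Ott, and K. Showalter, ``Echo behavior in large populations of chemical oscillators,'' Phys. Rev. X \textbf{6}, 041054 (2016).

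\bibitem{johnson1982} R. Johnson and J. Moser, ``The rotation number for almost periodic potentials,'' Commun. Math. Phys. \textbf{84}, 403 (1982).

\bibitem{hormander1990} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. (Springer, 1990), Sec.~3.1.

\bibitem{aleksandrov2016} A. B. Aleksandrov and V. V. Peller, ``Operator Lipschitz functions,'' Russ. Math. Surv. \textbf{71}, 605 (2016).

\bibitem{asaka1984} S. Asaka, H. Nakatsuka, M. Fujiwara, and M. Matsuoka, ``Accumulated photon echoes with incoherent light in Nd$^{3+}$-doped silicate glass,'' Phys. Rev. A \textbf{29}, 2286 (1984).

\bibitem{azuma1967} K. Azuma, ``Weighted sums of certain dependent random variables,'' T\^ohoku Math. J. \textbf{19}, 357 (1967).

\bibitem{hahn1967} W. Hahn, \emph{Stability of Motion} (Springer, 1967), Sec.~56.

\end{thebibliography}

\end{document}
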